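\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithmic,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\LDF}{\mathit{ComputeLDF}}
\newcommand{\LR}{\mathit{LowRankLDF}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{Lower Bounds for On-the-Fly Discrepancy Computation\\ with Continuous Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Fan and Mitra computes a discrepancy function in one pass along a simulation, and retains no shape information between steps. We ask how much is gained by retaining $d$ continuously updated parameters. For $n$-dimensional linear time-varying systems with Lipschitz constant $L$, the optimal worst-case exponent at which convex enclosures overestimate the reachable volume is exactly $2(n-k)L$. Here $k-1$ is the largest $r<n$ with $nr-r(r-1)/2\le d$. We then consider systems that change distances by at most a large constant factor over all time. For these we determine the best discrepancy exponent within a factor of two for every $d$. For $d<\lfloor n^2/4\rfloor$ it tends to $L$ as the constant grows, so in the worst case no such algorithm improves on the plain Lipschitz exponent. The lower bounds allow unlimited computation within each step.
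\end{abstract}

\section{Introduction}

Simulation-based verification covers the initial set of a system with small balls, simulates from their centers, and enlarges each simulation into a reachtube. The enlargement comes from a \emph{discrepancy function}, which bounds the distance between neighboring trajectories~\cite{DMV}. If this bound grows like $e^{bt}$, then tubes of fixed width up to time $T$ require balls of radius about $e^{-bT}$. The exponent $b$ therefore governs the cost of verification. A Lipschitz constant $L$ is always a valid exponent, but is often a poor one.

Fan and Mitra~\cite{FM} compute better exponents on the fly. Their subroutine $\LDF$ examines the Jacobian near one segment of the simulation, emits an exponent, and passes only a radius to the next segment. A change of coordinates can improve the exponent over a block of segments, after which the set is again replaced by a ball. At the other extreme, an ellipsoid can be propagated through a linear system without loss, at the price of $N=n(n+1)/2$ numbers. Between the two lie weighted norms, sparse and low-rank ellipsoids, and compositional bounds with one number per subsystem.

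This paper studies the whole range. We consider all sound algorithms that carry $d$ parameters from step to step, besides the overall scale, and update them continuously. The parameters may have any meaning. We work with linear time-varying systems, to which the nonlinear problem reduces for small initial balls. Let $k-1$ be the largest $r<n$ with $nr-r(r-1)/2\le d$. We show that the best worst-case exponent for the ratio between the volume of a convex enclosure and that of the reach set is exactly
\[
2(n-k)L .
\]
It is attained by keeping the $k-1$ longest axes of an ellipsoid and one radius for the others.

We extend the argument to the discrepancy itself, on systems that distort distances by at most a factor $M$ over all time. The true exponent of such a system is zero. As $M\to\infty$, the best exponent that can be guaranteed on the fly lies between $(1-k/n)L$ and twice that value. When $n-k+1$ divides $n$, the lower bound is within $L/n$ of the optimum. Finally, for $d<\lfloor n^2/4\rfloor$ the optimum is exactly $L$. Thus about half the parameters of a full ellipsoid give no worst-case improvement over the Lipschitz exponent.

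\section{Background}

\subsection{Notations}

Throughout, $n\ge2$, norms are Euclidean or induced by the Euclidean norm, and $\Ball$ is the unit ball of $\R^n$. The orthogonal projection onto a subspace $W$ is $\Pi_W$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\dots\ge\lambda_n$. For $Q\succ0$, the \emph{log-axes} and the \emph{log-volume} of the ellipsoid $Q^{1/2}\Ball$ are
\[
\ell_j(Q)=\tfrac12\log\lambda_j(Q),\qquad v(Q)=\textstyle\sum_j\ell_j(Q).
\]
An index $m<n$ is a \emph{gap} of $Q$ if $\ell_m(Q)>\ell_{m+1}(Q)$, and the difference is its \emph{size}. The gaps cut $\{1,\dots,n\}$ into \emph{clusters}. By the Courant--Fischer theorem, each $\ell_j$ is monotone in the semidefinite order, and
\begin{equation}\label{eq:ostrowski}
\ell_j(BQB^T)\ge \ell_j(Q)-\log\|B^{-1}\|.
\end{equation}

A metric space has \emph{dimension} at most $d$ if every finite open cover has a finite open refinement in which no point lies in more than $d+1$ sets. For manifolds and semialgebraic sets this is the usual dimension. The positive semidefinite matrices of rank at most $r$ form a set of dimension
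\[
D_r=nr-\binom r2=N-\binom{n-r+1}{2}.
\]
Given $d\ge0$, we write $k=k(d)$ for the largest integer in $\{1,\dots,n\}$ with $D_{k-1}\le d$. If $k<n$, then $d<D_k$. For $d<N$ we have $1-k/n=\sqrt{1-d/N}+O(1/n)$.

\subsection{The Discrepancy Problem}

Fix $L>0$ and a sampling period $\tau>0$, and let $t_i=i\tau$. An \emph{input} is an infinite sequence $A_1,A_2,\dots$ in $\mathcal A=\{A\in\R^{n\times n}:\|A\|\le L\}$. It describes the system
\[
\dot x=A_ix\quad\text{for }t\in[t_{i-1},t_i],
\]
with transition matrices $\Phi_i=e^{\tau A_i}\cdots e^{\tau A_1}$ and $\Phi_0=I$. The input is \emph{$M$-bounded} if $\|\Phi_i\Phi_j^{-1}\|\le M$ for all $i,j\ge0$.

A piece-wise exponential discrepancy function~\cite[Definition~3.1]{FM} has the value $\beta_i\|x-x'\|$ at time $t_i$, where
\[
\beta_i=e^{\tau(b[1]+\dots+b[i])}.
\]
We ask for validity only at the sampling times. Between $t_i$ and $t_{i+1}$ the factor $e^{L\tau}\beta_i$ is then valid.

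\subsection{On-the-Fly Algorithms}

\begin{definition}\label{def:alg}
An \emph{algorithm with $d$ parameters} consists of a metric space $Z$ of dimension at most $d$, an initial state $z_0\in Z$, and for each $i\ge1$:
\begin{enumerate}
\item a continuous map $F_i:Z\times\mathcal A\to Z$, giving the state $z_i=F_i(z_{i-1},A_i)$;
\item an arbitrary map $G_i:Z\times\mathcal A\to\R$, giving the exponent $b[i]=G_i(z_{i-1},A_i)$;
\item for each $z\in Z$, an arbitrary compact convex set $K_i(z)\subseteq\Ball$.
\end{enumerate}
The algorithm is required to be \emph{sound}: $\Phi_i\Ball\subseteq\beta_iK_i(z_i)$ for every input and every $i\ge1$.
\end{definition}

An algorithm that computes only a discrepancy takes $K_i=\Ball$. On linear systems, $\LDF$ returns $b[i]=\lambda_1(A_i+A_i^T)/2$, so it has $d=0$. Its version with coordinate transformations also has $d=0$, if $\tau$ is the length of one block and the condition number is included in $b[i]$. Jordan decompositions and other discontinuous operations are allowed inside $G_i$. Some condition on $F_i$ is necessary, since otherwise one real number could encode $\Phi_i$.

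Lower bounds in this model apply to procedures for smooth autonomous systems as well. Take a smooth $\psi\ge0$ with compact support in $(0,1)$, integral $1$ and maximum at most $1+\eta$. Consider the system $\dot s=1$, $\dot x=\sum_i\psi(s/\tau-i+1)A_ix$ on $\R^{n+1}$. Along the trajectory from the origin its Jacobian has norm at most $(1+\eta)L$, and near the $i$th segment the vector field depends only on $A_i$. The trajectory from $(0,x)$ passes through $(t_i,\Phi_ix)$. So a discrepancy procedure that examines the field only there, and carries $d$ continuous parameters, is an instance of Definition~\ref{def:alg}.

\begin{definition}
The \emph{volume exponent} and the \emph{discrepancy exponent} are
\begin{align*}
\omega(n,d)&=\inf\ \sup_{\text{inputs}}\ \limsup_{i\to\infty}\frac1{t_i}\log\frac{\vol(\beta_iK_i(z_i))}{\vol(\Phi_i\Ball)},\\
\rho(n,d)&=\sup_{M\ge1}\ \inf\ \sup_{M\text{-bounded inputs}}\ \limsup_{i\to\infty}\frac1{t_i}\log\beta_i,
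\end{align*}
where the infima range over algorithms with $d$ parameters.
\end{definition}

The choice $b[i]=L$ shows that $\rho\le L$. In all lemmas and proofs we rescale time so that $L=1$. Durations are multiples of $\tau$, and $\eta\in(0,1)$. The constants in the lower bounds depend only on $n$, $\tau$ and $\eta$. In particular, they do not depend on the algorithm.

\section{The Volume Exponent}

In this section we determine $\omega(n,d)$. We first give the optimal algorithm and then show that no other does better.

\subsection{LowRankLDF Algorithm}

The algorithm in Figure~\ref{fig:alg} propagates an ellipsoid and lengthens its short axes to match the $k$th one. The matrix $\max(P,q)$ is obtained from $P$ by replacing each eigenvalue $\lambda$ with $\max(\lambda,q)$, which is a continuous operation.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE $Q_0\gets I$
\FOR{$i=1,2,\dots$}
\STATE $B_i\gets e^{\tau A_i}$;\quad $P_i\gets B_iQ_{i-1}B_i^T$
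\STATE $q_i\gets\lambda_k(P_i)$;\quad $Q_i\gets\max(P_i,q_i)$
\STATE $b[i]\gets(2\tau)^{-1}\log(\|Q_i\|/\|Q_{i-1}\|)$;\quad report the enclosure $Q_i^{1/2}\Ball$
\ENDFOR
\end{algorithmic}
\caption{Algorithm $\LR$.}\label{fig:alg}
\end{figure}

The update commutes with scaling, so it suffices to store $z_i=Q_i/q_i-I$. This matrix is positive semidefinite of rank at most $k-1$. Hence the algorithm has $D_{k-1}\le d$ parameters. It is sound because $Q_i\succeq\Phi_i\Phi_i^T$ by induction.

\begin{lemma}\label{lem:upper}
On every input, $\LR$ satisfies $\det Q_i\le(\det\Phi_i)^2e^{4(n-k)t_i}$. On every $M$-bounded input it satisfies $\limsup t_i^{-1}\log\beta_i\le(n-k)/k$.
\end{lemma}

\begin{proof}
Let $\pi(Q)=\lambda_1(Q)\cdots\lambda_k(Q)$, the norm of the $k$th exterior power of $Q$. Every singular value of $B_i$ is at least $e^{-\tau}$, so the product of the $k$ largest is at most $e^{(n-k)\tau}\det B_i$. Since $\pi(Q_i)=\pi(P_i)$, induction gives
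\[
q_i^k\le\pi(Q_i)\le(\det\Phi_i)^2e^{2(n-k)t_i}.
\]
Also $q_i\le\|Q_i\|=\|P_i\|\le e^{2t_i}$. The first claim follows from $\det Q_i=\pi(Q_i)q_i^{n-k}$.

On an $M$-bounded input the display gives $q_i\le M^{2n/k}e^{2(n-k)t_i/k}$. Iterating $Q_i\preceq B_iQ_{i-1}B_i^T+q_iI$ gives $\beta_i^2=\|Q_i\|\le M^2(1+q_1+\dots+q_i)$. This proves the second claim.
\end{proof}

\subsection{Witnesses}

Now fix an arbitrary algorithm with $d$ parameters. A \emph{word} $w$ is a finite sequence in $\mathcal A$. We write $\Phi(w)$ for its transition matrix, and $z(w)$ and $\beta(w)$ for the state and the bound after reading it. A witness records an ellipsoid that the algorithm is forced to enclose.

\begin{definition}
A matrix $Q\succ0$ is a \emph{witness} for $w$ if $Q/\beta(w)^2$ is bounded above, in the semidefinite order, by a convex combination of matrices $\Phi(w')\Phi(w')^T/\beta(w')^2$, where each $w'$ has the same length and the same state as $w$.
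\end{definition}

The identity is a witness for the empty word.

\begin{lemma}\label{lem:witness}
Let $Q$ be a witness for $w$.
\begin{enumerate}
\item If $w$ is nonempty, the enclosure reported after $w$ contains $Q^{1/2}\Ball$. In particular, $\log\beta(w)\ge\ell_1(Q)$.
\item If $y_1\ge\dots\ge y_n$ and $y_j\le\ell_j(Q)$ for all $j$, then $w$ has a witness with log-axes $y_j$.
\item Let $u_1,\dots,u_r$ be words of equal length with $z(wu_1)=\dots=z(wu_r)$. Then $\frac1r\sum_j\Phi(u_j)Q\Phi(u_j)^T$ is a witness for one of the words $wu_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) All the words $w'$ have the same set $K$. For every vector $e$ we have $\|Q^{1/2}e\|/\beta(w)\le\max_{w'}\|\Phi(w')^Te\|/\beta(w')$. By soundness, this is at most the support function of $K$ at $e$.

(2) Lower the eigenvalues and keep the eigenvectors.

(3) Put $g_j=\beta(wu_j)/\beta(w)$. If $w'$ has the same length and state as $w$, then $z(w'u_j)=z(wu_j)$ and $\beta(w'u_j)=\beta(w')g_j$. Hence $\Phi(u_j)Q\Phi(u_j)^T/(\beta(w)g_j)^2$ is bounded by a convex combination of the required form, over the words $w'u_j$. This remains true when $g_j$ is replaced by $\max_l g_l$. Average over $j$, and take the word with the largest $g_l$.
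\end{proof}

With $r=1$, part (3) carries a witness along any continuation. By \eqref{eq:ostrowski}, each log-axis then falls by at most the duration of the continuation.

To find continuations with a common state we use the next two lemmas, which are proved in the appendix. Let $H_r=\{a\in[0,1]^n:\sum_ja_j=r\}$.

\begin{lemma}\label{lem:cover}
Let $0\le r<n$ and $m\ge1$ be integers, and let $f:H_r\times[-1,1]^m\to Z$ be continuous, with $\dim Z<r+m$. Write points as $(a,\theta)$. Then some fiber of $f$ meets two opposite faces $\{\theta_l=1\}$ and $\{\theta_l=-1\}$, or meets all $n$ faces $\{a_j=1\}$. For $r=0$ the first alternative holds.
\end{lemma}

We call $Q'$ a \emph{$C$-jump from $Q$ at $m$} if
\[
\ell_j(Q')\ge\ell_j(Q)-C\ \text{ for all }j,\qquad \ell_{m+1}(Q')\ge\ell_m(Q)-C.
\]
A nonempty set $\Gamma\subseteq\{1,\dots,n-1\}$ cuts $\{1,\dots,n\}$ into $|\Gamma|+1$ intervals, with a cut after each element of $\Gamma$. Let $\nu(\Gamma)$ be the number of pairs $i<j$ lying in different intervals.

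\begin{lemma}\label{lem:rotate}
There is a constant $C_0$, and for each $\Gamma$ a continuous family of skew-symmetric matrices $X_\theta$, $\theta\in[-1,1]^{\nu(\Gamma)}$, with the following properties. Write $U_\theta=e^{\tau X_\theta}$. Then $\|X_\theta\|\le1/n$ and $\|U_\theta-I\|\le1/(2\sqrt n)$. If $\theta,\theta'$ lie on opposite faces and $Q\succ0$ is diagonal with nonincreasing entries, then
\[
\tfrac12\big(U_\theta QU_\theta^T+U_{\theta'}QU_{\theta'}^T\big)
\]
is a $C_0$-jump from $Q$ at some $m\in\Gamma$.
\end{lemma}

We always apply Lemma~\ref{lem:rotate} in an ordered orthonormal eigenbasis of the current witness.

\subsection{Analysis of an Arbitrary Algorithm}

Assume that $k<n$, so that $d<D_k$. Call a word \emph{regular} if all its matrices have trace $2k-n$. Along a regular word the true log-volume changes at rate $2k-n$. We will make the log-volume of a witness grow at a rate close to $n$. Put $\kappa=(2k-n)/n$, and note that $|\kappa|\le1-2/n$.

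Call a witness $Q$ for $w$ \emph{$(\eta,C)$-improvable} if there are a regular word $u$ of duration $0<T\le C$ and a witness $Q'$ for $wu$ such that
\begin{itemize}
\item[(a)] $\ell_j(Q')\ge\ell_j(Q)+(1-\eta)T$ for all $j$, or
\item[(b)] $Q'$ is a $C$-jump from $Q$ at a gap of $Q$.
\end{itemize}

We first treat witnesses with many gaps. Here the algorithm has too little memory to follow both their orientation and their stretching.

\begin{lemma}\label{lem:base}
For every $\eta$ there is $C$ such that every witness with at least $k$ gaps is $(\eta,C)$-improvable.
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of $k$ gaps of $Q$. The number of pairs inside the $k+1$ intervals is largest when $k$ of them are singletons. Hence
\[
\nu(\Gamma)\ge\binom n2-\binom{n-k}2=D_k-k>d-k.
\]
For $a\in H_k$ and $\theta\in[-1,1]^{\nu(\Gamma)}$, consider the word that applies $S_a=\diag(2a_j-1)$ for a time $t$, and then $\kappa I+X_\theta$ for one step. These matrices lie in $\mathcal A$, and the word is regular. Its duration is $T=t+\tau$ and its transition matrix is $e^{\tau\kappa}U_\theta e^{tS_a}$. The final state is continuous in $(a,\theta)$, so Lemma~\ref{lem:cover} applies with $r=k$.

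Suppose a fiber contains two points with $\theta,\theta'$ on opposite faces. Both $Q$ and $S_a$ are diagonal, so $e^{tS_a}Qe^{tS_a}\succeq e^{-2t}Q$ for every $a$. Lemma~\ref{lem:witness}(3) gives a witness
\[
Q'\succeq\tfrac12e^{-2(t+\tau)}\big(U_\theta QU_\theta^T+U_{\theta'}QU_{\theta'}^T\big).
\]
By Lemma~\ref{lem:rotate}, (b) holds with $C=t+\tau+C_0$.

Otherwise a fiber contains points $(a^j,\theta^j)$ with $a^j_j=1$, for $j=1,\dots,n$. Let $V$ be the matrix whose $j$th column is $U_{\theta^j}e_j$. The Frobenius norm of $V-I$ is at most $1/2$, so $\|V^{-1}\|\le2$. Apply Lemma~\ref{lem:witness}(3) to these $n$ words, and use $Q\succeq\lambda_j(Q)e_je_j^T$ in the $j$th term. This gives a witness
\[
Q'\succeq\tfrac1ne^{2(t-\tau)}VQV^T.
\]
By \eqref{eq:ostrowski}, every log-axis has grown by at least $t-\tau-\log(2\sqrt n)$. So (a) holds if $t$ is large in terms of $n$, $\tau$ and $\eta$.
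\end{proof}

A witness with fewer gaps has at most $k$ clusters. We can stretch part of every cluster at once, which creates new gaps. We then repeat the argument on a shorter time scale until the new gaps have closed or enough growth has accumulated.

\begin{lemma}\label{lem:all}
For every $\eta$ there is $C$ such that every witness is $(\eta,C)$-improvable.
\end{lemma}

\begin{proof}
We use downward induction on the number of gaps, for all $\eta$ simultaneously, starting from Lemma~\ref{lem:base}. Let $Q$ have $g<k$ gaps and log-axes $\ell_j$. Suppose every witness with more than $g$ gaps is $(\eta/2,C')$-improvable. Fix a duration $t\ge4nC'/\eta$.

If $Q$ has a gap of size at most $2t$, then one step with the matrix $\kappa I$ is already a $(2t+\tau)$-jump at that gap. So assume that all gaps exceed $2t$.

Since $g+1\le k<n$, we can declare exactly $k$ indices \emph{high} so that they form a nonempty initial segment of each cluster. The other indices are \emph{low}. Apply for time $t$ the diagonal matrix with entries $+1$ at high indices and $-1$ at low ones. This word is regular. The new witness has log-axes
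\begin{equation}\label{eq:split}
\ell_j+\sigma+t\quad(j\text{ high}),\qquad \ell_j+\sigma-t\quad(j\text{ low}),
\end{equation}
with $\sigma=0$. A witness of this form keeps the $g$ old gaps. It also has a new gap in each cluster that contains a low index.

While a low index exists, apply the induction hypothesis. There are three outcomes. After either of the first two we restore the form \eqref{eq:split} by Lemma~\ref{lem:witness}(2).
\begin{enumerate}
\item Alternative (a) holds, with duration $T'$. Increase $\sigma$ by $(1-\eta/2)T'$.
\item There is a jump at a new gap $m$. Declare $m+1$ high and decrease $\sigma$ by $C'$.
\item There is a jump at an old gap. Stop.
\end{enumerate}
The second outcome occurs fewer than $n$ times, so $\sigma\ge-(n-1)C'$ throughout. The third outcome therefore gives a $(t+nC')$-jump from $Q$ at a gap of $Q$, which is (b).

Let $T$ be the total duration so far, including the initial $t$. We also stop when all indices are high, or when $T\ge6t/\eta$. As long as the third outcome has not occurred,
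\[
\sigma\ge(1-\eta/2)(T-t)-2nC'.
\]
If all indices are high, each log-axis has gained $\sigma+t\ge(1-\eta/2)T-2nC'\ge(1-\eta)T$. If $T\ge6t/\eta$, each has gained at least $\sigma-t\ge(1-\eta/2)T-3t\ge(1-\eta)T$. In both cases (a) holds.

Each application lasts between $\tau$ and $C'$, so the process stops with $T\le6t/\eta+C'$. The constant $C=6t/\eta+nC'+\tau$ serves for all witnesses with at least $g$ gaps.
\end{proof}

A jump at a large gap is itself a large gain of volume. The next lemma combines the two alternatives.

\begin{lemma}\label{lem:progress}
For every $\eta$ there is $T_0$ with the following property. For every witness $Q$ for a word $w$, there are a regular word $u$ of duration $0<T\le T_0$ and a witness $Q'$ for $wu$ with
\[
v(Q')\ge v(Q)+n(1-\eta)T.
\]
\end{lemma}

\begin{proof}
Take $C$ from Lemma~\ref{lem:all} for $\eta/2$. Define $\gamma_0=0$ and $\gamma_{j+1}=n^2\gamma_j+2nC$. There are at most $n-1$ gaps, so for some $j<n$ no gap has its size in $(\gamma_j,\gamma_{j+1}]$. Cut the indices at the gaps larger than $\gamma_{j+1}$, and lower the log-axes in each piece to their minimum. This decreases $v$ by at most $n^2\gamma_j$, and all remaining gaps exceed $\gamma_{j+1}$.

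Apply Lemma~\ref{lem:all} repeatedly. After alternative (a), lower the witness so that every log-axis has gained exactly $1-\eta/2$ times the duration. This preserves the gaps. Stop at the first jump, or when the total duration $T$ reaches $2n\gamma_n/\eta$. If we stop at a jump, then $v$ has gained at least
\[
-n^2\gamma_j+n(1-\eta/2)(T-C)+\gamma_{j+1}-nC\ \ge\ n(1-\eta/2)T.
\]
Otherwise it has gained at least $n(1-\eta/2)T-n^2\gamma_n\ge n(1-\eta)T$. Take $T_0=2n\gamma_n/\eta+C$.
\end{proof}

\begin{theorem}\label{thm:volume}
For all $n\ge2$, $d\ge0$ and $L,\tau>0$, with $k=k(d)$,
\[
\omega(n,d)=2(n-k)L .
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For $k=n$ the lower bound follows from soundness. For $k<n$, start from the identity and apply Lemma~\ref{lem:progress} indefinitely. At the end of each application we have a witness with $v\ge n(1-\eta)t_i$, while $\log\det\Phi_i=(2k-n)t_i$. By Lemma~\ref{lem:witness}(1), the volume ratio has exponent at least $2(n-k)-n\eta$. Let $\eta\to0$.
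\end{proof}

\section{The Discrepancy Exponent}

The inputs built above need not be bounded. In this section we prove lower bounds on $M$-bounded inputs, for which a constant multiple of $\|x-x'\|$ is a valid discrepancy.

\subsection{Bounds for Every Memory Size}

We begin with a second algorithm. It follows a moving flag of subspaces and lets the blocks of the flag take turns at being replaced by a ball.

\begin{lemma}\label{lem:blocks}
Let $c=\lfloor n/(n-k+1)\rfloor$. Then $\rho(n,d)\le1/c$.
\end{lemma}

\begin{proof}
Write $n=n_1+\dots+n_c$ with all $n_j\ge n-k+1$. Fix $\epsilon>0$ and an integer $P\ge1$. The algorithm keeps a flag $0=V_0\subset V_1\subset\dots\subset V_c=\R^n$, whose orthogonal differences $E_j=V_j\cap V_{j-1}^\perp$ have dimensions $n_j$. It also keeps a matrix $Q=\bigoplus_jQ_j$ with $Q_j\succ0$ on $E_j$. Initially the flag is a coordinate flag and $Q=I$.

Given $B=e^{\tau A_i}$, let $V_j'=BV_j$, and let $B_{jl}:E_l\to E'_j$ be the blocks of $B$. They vanish for $l<j$. Put
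\[
Q'_j=(1+\epsilon)^2\Big(B_{jj}Q_jB_{jj}^T+(ce^\tau/\epsilon)^2\sum_{l>j}\|Q_l\|\,I\Big).
\]
The diagonal blocks of $Q'^{-1/2}BQ^{1/2}$ have norm at most $1/(1+\epsilon)$. Its other blocks have norm at most $\epsilon/(c(1+\epsilon))$. So its norm is at most $1$, that is, $Q'\succeq BQB^T$. Finally, for the index $j\equiv\lceil i/P\rceil\pmod c$, we \emph{round} $Q'_j$ up to $\|Q'_j\|I$. The bound $\beta_i=\|Q'\|^{1/2}$ is sound.

The update is continuous and commutes with scaling, so we store the flag and $Q/\|Q\|$. The pairs consisting of a flag and a block-diagonal $Q$ form a manifold of dimension $N$. Fixing the scale and making block $j$ scalar leaves dimension $N-\binom{n_j+1}2\le D_{k-1}$. The state space is the union of these $c$ semialgebraic sets, so its dimension is at most $d$.

Now let the input be $M$-bounded and fix $j$. In step $i$, block $j$ is updated by $X\mapsto R_i(X)+g_iI$. Here $R_i(X)=(1+\epsilon)^2B_{jj}XB_{jj}^T$, followed by rounding when it is the turn of $j$, and $g_i$ is a constant times $\sum_{l>j}\|Q_l\|$. Each $R_i$ is monotone, subadditive and positively homogeneous on positive semidefinite matrices.

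A product of consecutive blocks $B_{jj}$ is a diagonal block of a transition matrix, so it has norm at most $M$. Among $u$ consecutive steps there are at most $u/(cP)+2$ runs in which $j$ is rounded, each of length at most $P$. There are also at most $u/(cP)+2$ runs in which it is not. Hence $u$ consecutive maps $R_i$ multiply the norm by at most
\[
(1+\epsilon)^{2u}(Me^{P\tau})^{2u/(cP)+4}=O(e^{2\alpha u\tau}),\qquad
\alpha=\frac1c+\frac{\log M}{cP\tau}+\frac{\log(1+\epsilon)}\tau .
\]
After step $i$ we therefore have $\|Q_j\|=O\big(\sum_{s=0}^ig_se^{2\alpha(t_i-t_s)}\big)$, with $g_0=1$. Downward induction on $j$ gives $\|Q_j\|=O\big((i+1)^{c-j}e^{2\alpha t_i}\big)$. Let $P\to\infty$ and $\epsilon\to0$.
\end{proof}

\begin{theorem}\label{thm:rho}
For all $n\ge2$, $d\ge0$ and $L,\tau>0$, with $k=k(d)$,
\[
\frac{n-k}{n}\ \le\ \frac{\rho(n,d)}L\ \le\ \min\Big\{\frac{n-k}{k},\ \frac1{\lfloor n/(n-k+1)\rfloor}\Big\}.
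\]
The upper bound is at most twice the lower bound. If $n-k+1$ divides $n$, they differ by at most $1/n$.
\end{theorem}

\begin{proof}
The upper bounds are Lemmas~\ref{lem:upper} and~\ref{lem:blocks}. The lower bound for $k=n$ follows from $\beta_i\ge\|\Phi_i\|\ge1/M$.

Let $k<n$. Follow the word $u$ of Lemma~\ref{lem:progress} by the negatives of its matrices in reverse order. The combined word has duration $2T$ and transition matrix $I$. Its second half changes $v$ by $-(2k-n)T$, so the net gain is at least $(2(n-k)-n\eta)T$. Repeating this indefinitely gives an input with $\|\Phi_i^{\pm1}\|\le e^{T_0}$ for all $i$, which is $e^{2T_0}$-bounded. At the end of each repetition,
\[
\log\beta_i\ge v/n\ge\big((n-k)/n-\eta/2\big)t_i .
\]
Let $\eta\to0$.

For the last two claims, $\min\{(n-k)/k,1\}\le2(n-k)/n$, and in the divisible case the second upper bound equals $(n-k+1)/n$.
\end{proof}

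\subsection{Optimality of the Lipschitz Exponent}

For small $d$ we can close the factor of two. Instead of the volume we follow only the longest axes. Let $h=\lfloor n/2\rfloor$, and assume that $d<h(n-h)=\lfloor n^2/4\rfloor$.

Whenever $\nu(\Gamma)>d$, we can apply Lemma~\ref{lem:cover} with $r=0$ to the one-step words $X_\theta$. By Lemmas~\ref{lem:witness}(3) and~\ref{lem:rotate}, one of them produces a $C_0$-jump from the current witness at some $m\in\Gamma$. We call this step a \emph{$\Gamma$-rotation}. Its transition matrix is orthogonal.

\begin{lemma}\label{lem:top}
For $h\le p\le n$ and every $\eta$ there is $C$ with the following property. Every word that has a witness with $\ell_p\ge r_0$ has a continuation, finite or infinite, such that:
\begin{enumerate}
\item the transition matrix $B$ of each initial segment of the continuation has $\|B^{\pm1}\|\le e^C$;
\item if the continuation is infinite, then $\limsup t_i^{-1}\log\beta_i\ge1-\eta$;
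\item if it is finite, of duration $T$, then $p<n$, its transition matrix is orthogonal, and it ends with a witness satisfying $\ell_{p+1}\ge r_0+(1-\eta)T-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p=h$ use one $\{h\}$-rotation. Let $p>h$, and let $C'\ge\max(C_0,\tau)$ serve for the cases $h,\dots,p-1$ with $\eta/2$. Fix a duration $t\ge4nC'/\eta$ and put $a_0=\lfloor p/2\rfloor$.

A \emph{pass} starts from a witness with $\ell_p\ge r$. Such a witness dominates $e^{2r}\Pi_W$ for some $p$-dimensional subspace $W$. The pass uses a symmetric matrix $S$ with $S^2=I$ whose $+1$ eigenspace meets $W$ in dimension at least $a_0$. It has three stages.

First, apply $S$ for time $t$. The witness now has $\ell_{a_0}\ge r+t$ and $\ell_p\ge r-t$.

Second, for $a=a_0,\dots,h-1$ perform an $\{a,p\}$-rotation. This stage is empty if $p=n$. The rotation is available because the interval lengths $a$, $p-a$ and $n-p$ sum to $n$ and are all at most $n-h$. Their squares therefore sum to at most $h^2+(n-h)^2$, which gives $\nu(\{a,p\})\ge h(n-h)>d$. If a jump occurs at $p$, the pass \emph{exits} at once, with $\ell_{p+1}\ge r-t-nC'$. Otherwise every jump occurs at $a$, and we reach $\ell_h\ge r+t-(h-a_0)C'$.

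Third, apply the cases $h,\dots,p-1$ of the lemma in turn. If one of these continuations is infinite, we follow it forever. Otherwise the pass ends, after a total duration $T'\ge t$, with
\[
\ell_p\ge r+(1-\eta/2)T'-2nC'\ge r+(1-\eta)T'.
\]
A pass that ends or exits has transition matrix $Ue^{tS}$ with $U$ orthogonal.

We run passes in pairs, starting with $r=r_0$ and increasing $r$ by $(1-\eta)T'$ after each pass. In the first pass of a pair, the $+1$ eigenspace of $S$ is an $a_0$-dimensional subspace of $W$. The second pass uses $S'=-USU^T$. Its $+1$ eigenspace has codimension $a_0$, so it meets every $p$-dimensional subspace in dimension at least $p-a_0\ge a_0$. Since $e^{tS'}Ue^{tS}=U$, the pair has an orthogonal transition matrix.

If no pass exits, the continuation is infinite, and (2) holds by Lemma~\ref{lem:witness}(1) or by the induction hypothesis. If a second pass exits, we stop. If a first pass exits, we apply $S'$ for time $t$ and then stop. In either case the total transition matrix is orthogonal. We have $\ell_{p+1}\ge r-2t-nC'$, and at most $2t+nC'$ has elapsed since the last pass began. So (3) holds with $C=4t+2nC'$.

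Finally, every initial segment has a transition matrix composed of orthogonal matrices, at most one factor $e^{sS}$ with $0\le s\le t$, and at most one initial segment from the third stage. This gives (1).
\end{proof}

\begin{theorem}\label{thm:lipschitz}
If $d<\lfloor n^2/4\rfloor$, then $\rho(n,d)=L$. More precisely, for every $\eta\in(0,1)$ there is $M=M(n,L\tau,\eta)$ such that every algorithm with $d$ parameters has an $M$-bounded input on which $\limsup t_i^{-1}\log\beta_i\ge(1-\eta)L$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:top} with $p=n$ to the empty word. By (3) the continuation is infinite. By (1) it is $e^{2C}$-bounded, and (2) gives the exponent.
\end{proof}

\section{Numerical Illustration}

Table~\ref{tab} evaluates the three theorems for $n=28$, the dimension of the largest benchmark in~\cite{FM}. The entries are worst-case values over time-varying systems of this dimension, not measurements on that benchmark. The first $195$ parameters leave the discrepancy exponent unchanged, and $301$ parameters at least halve it.

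\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
\toprule
$d$ & $k$ & $\omega/L$ & $\rho/L$\\
\midrule
$0$ & $1$ & $54$ & $1$\\
$195$ & $8$ & $40$ & $1$\\
$301$ & $15$ & $26$ & in $[13/28,\,14/28]$\\
$378$ & $22$ & $12$ & in $[6/28,\,7/28]$\\
$403$ & $27$ & $2$ & in $[1/28,\,1/27]$\\
$405$ & $28$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{Optimal exponents for $n=28$.}\label{tab}
\end{table}

\section{Related Work}

Discrepancy functions were introduced in~\cite{DMV}, and our model abstracts the loop of~\cite{FM}. Maidens and Arcak~\cite{MA} use matrix measures of general norms. Fan, Kapinski, Jin and Mitra~\cite{FKJM} choose locally optimal quadratic norms by semidefinite programming. Our lower bounds cover any such choice made within a step. They say nothing against methods that pass on a full ellipsoid.

The loss studied here is a form of the wrapping effect. Neumaier~\cite{Neu}, K\"uhn~\cite{Kuhn}, and Nedialkov and Jackson~\cite{NJ} analyze it for particular representations: ellipsoids, zonotopes and moving boxes. The exactness of full ellipsoids for linear systems, which is our case $k=n$, is classical. Liu, Tabbara, Sibai and Mallada~\cite{LTSM} prove minimax lower bounds for reachability from random samples, with a factor $e^{nLT}$ caused by the distortion of the flow. In Theorems~\ref{thm:rho} and~\ref{thm:lipschitz} that distortion is bounded, and the exponential loss is caused by memory. We know of no published result that gives the optimal wrapping exponent for every number of continuous parameters.

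Counting continuous parameters while leaving the decoding arbitrary follows the nonlinear widths of DeVore, Howard and Micchelli~\cite{DHM}. Lemma~\ref{lem:witness}(3) adapts the cut-and-paste argument of automata theory. Lemma~\ref{lem:cover} belongs to the family of the Lebesgue and Knaster--Kuratowski--Mazurkiewicz theorems, and its case $r=0$ is Lebesgue's theorem. Karasev~\cite{Kar} gives other common generalizations of the two.

The operation in $\LR$ also has precedents. Douady and Oesterl\'e~\cite{DO} cover an ellipsoid by balls whose radius is set by an intermediate axis. Frequent Directions~\cite{GLPW} truncates the spectrum in a similar way for additive matrix streams, and comes with bit lower bounds for that problem. Bonnabel, Lambert and Bach~\cite{BLB} use low-rank plus diagonal matrices to approximate Riccati equations. Theorem~\ref{thm:volume} shows that, for the volume of sound enclosures, this kind of truncation is exactly optimal among all continuous encodings.

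\section{Conclusions and Future Work}

For on-the-fly algorithms with continuous memory and convex enclosures, we have found the optimal volume exponent for every memory size. The discrepancy exponent on bounded systems is determined exactly below $\lfloor n^2/4\rfloor$ parameters, and within a factor of two in general.

Closing this factor remains open. Our lower bounds for $\rho$ use a large distortion $M$, and we have not determined the exponent for a given small $M$. The upper bounds are proved for linear systems, and using them on a nonlinear system requires a bound on the linearization error. It would also be interesting to treat updates with limited discontinuity, such as pivoting.

\appendix
\section{Appendix: Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\Omega=H_r\times[-1,1]^m$, and suppose both alternatives fail. Then for each $z\in f(\Omega)$ there are an index $j$ and signs $s\in\{\pm1\}^m$ such that the fiber of $z$ misses $\{a_j=1\}$ and all the faces $\{\theta_l=s_l\}$. The images of the faces are compact, so the points $z$ that admit a given label $(j,s)$ form an open set. These sets cover $f(\Omega)$.

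Take a finite open refinement $(O_\alpha)$ in which no point lies in more than $r+m$ sets. Each $O_\alpha$ inherits a label $(j_\alpha,s_\alpha)$. Let $(\varphi_\alpha)$ be a subordinate partition of unity on $f(\Omega)$.

We next choose vectors $y_\alpha\in\R^m$, each in the open orthant with signs $s_\alpha$. Consider a set $J$ of at most $r+m$ indices $\alpha$ and a set $E\subseteq\{j_\alpha:\alpha\in J\}$ of size $r+1$. Define
\[
\Lambda(J,E)=\Big\{c\in\R^J:\ \sum_{\alpha\in J:\,j_\alpha=j}c_\alpha\ \text{ is the same for all }j\in E\Big\}.
\]
The $r+1$ sums range over disjoint nonempty sets, so $\dim\Lambda(J,E)=|J|-r\le m$. Hence $c\mapsto\sum_{\alpha\in J}c_\alpha y_\alpha$ is injective on $\Lambda(J,E)$ unless $(y_\alpha)$ lies in a proper algebraic subset. There are finitely many pairs $(J,E)$. We can therefore choose the $y_\alpha$ so that all these maps are injective.

For $x\in\Omega$ put
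\[
u(x)=\sum_\alpha\varphi_\alpha(f(x))\,e_{j_\alpha},\qquad y(x)=\sum_\alpha\varphi_\alpha(f(x))\,y_\alpha .
\]
Send $x$ to the point of $\Omega$ nearest to $x+(u(x),y(x))$. By Brouwer's theorem this map has a fixed point $x=(a,\theta)$. Write $u$ and $y$ for the values there. Then $a$ maximizes $\langle u,\cdot\rangle$ on $H_r$, and $\theta$ maximizes $\langle y,\cdot\rangle$ on the cube. Let $c_\alpha=\varphi_\alpha(f(x))$ and $J=\{\alpha:c_\alpha>0\}$, so that $1\le|J|\le r+m$.

If the $l$th coordinate of $y$ is positive, then $\theta_l=1$. This forces $s_{\alpha,l}=-1$ for all $\alpha\in J$, which makes that coordinate negative. A negative coordinate is excluded in the same way. Hence $y=0$.

By the choice of labels, $u_j>0$ implies $a_j<1$. In particular, $a_j<1$ at every index where $u$ is maximal. Every index with $a_j>0$ must therefore also maximize $u$, since otherwise we could move mass to a maximizing index and increase $\langle u,a\rangle$. So all coordinates of $a$ are less than $1$, and they sum to $r$. It follows that $u$ is maximal at $r+1$ or more indices. Let $E$ consist of $r+1$ of them.

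Then $(c_\alpha)_{\alpha\in J}$ is a nonzero element of $\Lambda(J,E)$ with $\sum_\alpha c_\alpha y_\alpha=0$. This contradicts the choice of the $y_\alpha$. For $r=0$ the faces $\{a_j=1\}$ are empty, so the first alternative must hold.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rotate}]
Index the coordinates of $\theta$ by the pairs $i<j$ such that $i\le m<j$ for some $m\in\Gamma$. Put
\[
X_\theta=\delta\sum_{i,j}\theta_{ij}(e_je_i^T-e_ie_j^T),
\]
with $\delta>0$ small. Let $\Pi_m$ be the projection onto the first $m$ coordinates. On the span of these skew-symmetric matrices, consider the map $X\mapsto(e^{\tau X}\Pi_me^{-\tau X})_{m\in\Gamma}$. Its derivative at $0$ has components $\tau(X\Pi_m-\Pi_mX)$, whose $(j,i)$ entry is $\tau X_{ji}$ for $i\le m<j$. The derivative is injective, so the map is injective near $0$. Choose $\delta$ so that it is injective on the cube and both norm bounds hold.

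Let $\theta,\theta'$ lie on opposite faces. For some $m\in\Gamma$ the rank-$m$ projections $U_\theta\Pi_mU_\theta^T$ and $U_{\theta'}\Pi_mU_{\theta'}^T$ differ, so their sum has rank at least $m+1$. Thus
\[
\max_{m\in\Gamma}\ \lambda_{m+1}\big(U_\theta\Pi_mU_\theta^T+U_{\theta'}\Pi_mU_{\theta'}^T\big)>0 .
\]
By compactness, this quantity is at least some $c\in(0,1]$, uniformly in $\theta$, $\theta'$ and the finitely many sets $\Gamma$.

Let $Q'$ be the average in the statement, and let $m$ attain the maximum. From $Q\succeq\lambda_m(Q)\Pi_m$ we get $\lambda_{m+1}(Q')\ge\frac c2\lambda_m(Q)$. From $Q'\succeq\frac12U_\theta QU_\theta^T$ we get $\lambda_j(Q')\ge\frac12\lambda_j(Q)$ for all $j$. Take $C_0=\frac12\log(2/c)$.
\end{proof}

\end{document}
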